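# Why Is Mask-Shuffle Optimal? Posterior Means and the Pareto Frontier of User Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that pools data to learn a common state also learns about the users who supplied it. Acemoglu, Fallah, Makhdoumi, Malekian, and Ozdaglar proved that, for Gaussian data, masking entries at random and shuffling them minimizes this leakage among all mechanisms, at every attainable level of learning. We give a short, self-contained proof of their theorem. Under any mechanism, the platform's estimates of the private types add up to its estimate of the state. Leakage is the expected sum of their squares, so it is smallest when they are equal, and shuffling makes them equal by symmetry. The proof uses no densities, no matrix inversion, and no formula for the posterior under masking. It also identifies all optimal mechanisms and extends beyond Gaussian data.

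## 1 Introduction

Data collected by an online platform carries two kinds of information. Pooled across users, it describes the population, for example how widespread a disease is, and users benefit when this is learned. Each record also describes the person who supplied it, and she may prefer that this stay hidden. A privacy mechanism determines how much of each kind reaches the platform.

Acemoglu et al. [2023] study this trade-off in a model where each of $n$ users holds the sum of a common state $\theta$ and a private type $Z_i$, and learning is measured by the fall in mean-squared error. Their Theorem 1 shows that a *mask-shuffle mechanism*, which hides each record with some probability and reports the results in random order, is Pareto optimal among all randomized mechanisms. They go on to study the resulting game between the platform and its users, which we do not revisit. Their proof of optimality relies on explicit calculations of posterior means. This leads to our question:

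> *Can the optimality of mask-shuffle be proved without calculating what the platform infers from the masked data?*

We show that it can. The variable $\theta-\sum_i Z_i$ is independent of the data, so its posterior mean is zero under every mechanism. The variables $Z_i-Z_j$ also have posterior mean zero whenever the mechanism ignores users' identities. The first fact gives a lower bound on leakage, and the second says that mask-shuffle attains it. The complete proof is in Section 2.2.

Two further results follow from the same argument. A mechanism is optimal exactly when the platform's estimates of all private types coincide. Moreover, Gaussian data can be replaced by any exchangeable data for which the posterior mean of the state is affine in the sum of the records.

### 1.1 Related literature

The model, the mechanism, and the theorem are due to Acemoglu et al. [2023], whose proof is the only earlier one we know. Inequality (3) below is their inequality (8), and they too obtain it from Cauchy–Schwarz. Our Lemma 1(i) is equivalent to an identity that they derive, using densities, inside the proof of their Lemma 2. Our contribution is to write this identity in terms of the private types, prove it from one covariance, and replace the posterior calculations by symmetry. None of their results is assumed.

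The tools we use are standard. The independence behind Lemma 1(i) is the classical independence of a Gaussian sample's mean from its differences, applied to the sample $(-\theta,Z_1,\dots,Z_n)$. Bergemann et al. [2020] model anonymization as a random permutation and use invariance of inference under permutations to study a data intermediary's profit. Asoodeh et al. [2016] study privacy under mean-squared error. The proof of their Lemma 1 uses the fact that revealed information averages over mixtures of channels with disjoint outputs, as we do in (5).

More broadly, Tamura [2012] and Farokhi et al. [2015] analyze disclosure with Gaussian states and quadratic objectives. Shuffling is studied under the worst-case criterion of differential privacy by Bittau et al. [2017], Cheu et al. [2019], and Erlingsson et al. [2019], among others.

Section 2 describes the model and proves the theorem. Section 3 states the two further results, and Section 4 concludes. The Appendix contains only the proofs for Section 3.

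## 2 Environment

There are $n\ge1$ users. The common state $\theta$ and the private types $Z=(Z_1,\dots,Z_n)$ are independent standard normal variables. User $i$ holds $X_i=\theta+Z_i$. We write $X=(X_1,\dots,X_n)$ and $S=\sum_i X_i$.

A **mechanism** $\mathcal M$ is a randomized map from $\mathbb R^n$ to an arbitrary measurable space. On input $x$, its output lies in a measurable set $D$ with probability $\mathcal M(D\mid x)$. The platform observes the output $Y$ produced from $X$. Because the mechanism sees only the data, every integrable function $V$ of $(\theta,Z)$ satisfies

$$
\mathbb E\big[V\,\mathbf 1\{Y\in D\}\big]=\mathbb E\big[V\,\mathcal M(D\mid X)\big]. \tag{1}
$$

We denote the platform's posterior mean of $V$ by $\widehat V=\mathbb E[V\mid Y]$. Equalities between random variables hold almost surely.

**Definition 1** (Revealed information)**.** *The information that $\mathcal M$ reveals about a square-integrable variable $V$ is*

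$$
\mathcal I(V\mid\mathcal M)=\operatorname{Var}(V)-\mathbb E\big[(V-\widehat V)^2\big].
$$

By the law of total variance,

$$
\mathcal I(V\mid\mathcal M)=\operatorname{Var}(\widehat V)\le \operatorname{Var}(V). \tag{2}
$$

In particular, $\mathcal I(V\mid\mathcal M)=\mathbb E[\widehat V^2]$ when $V$ has mean zero.

### 2.1 Optimality of the mask-shuffle mechanism

**Definition 2** (Mask-shuffle mechanism)**.** *For $q\in[0,1]$, the mechanism $\mathcal M_q$ keeps each entry of its input independently with probability $q$ and otherwise replaces it with the symbol NA. It then outputs the $n$ resulting entries in uniformly random order.*

Acemoglu et al. [2023] also allow user-specific probabilities and partial shuffling. In their notation, $\mathcal M_q$ is $((q,\dots,q),1)$, the mechanism that appears in their theorem.

Call a mechanism **anonymous** if $\mathcal M(D\mid x)$ is a symmetric function of $x$ for every $D$. Each $\mathcal M_q$ is anonymous, since all entries are masked by the same rule and then uniformly permuted.

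Let $\underline A$ and $\bar A$ be the least and greatest values of $\mathcal I(\theta\mid\mathcal M)$ over all mechanisms. The *Pareto frontier* is the graph of

$$
PF(A)=\inf\Big\{\sum_{i=1}^n\mathcal I(Z_i\mid\mathcal M)\ :\ \mathcal I(\theta\mid\mathcal M)=A\Big\},\qquad A\in[\underline A,\bar A],
$$

where the infimum is also over all mechanisms.

**Theorem 1** (Acemoglu et al. [2023])**.** *We have $\underline A=0$ and $\bar A=\frac n{n+1}$. For every $A\in[\underline A,\bar A]$, some $q\in[0,1]$ satisfies*

$$
\mathcal I(\theta\mid\mathcal M_q)=A\qquad\text{and}\qquad\sum_{i=1}^n\mathcal I(Z_i\mid\mathcal M_q)=PF(A)=\frac An .
$$

Thus each unit of information about the state costs the users at least $1/n$ units of privacy in total, and under mask-shuffle it costs exactly that.

### 2.2 Proof of Theorem 1

We first record two facts about posterior means. They place every $\mathcal M_q$ on the frontier. We then check that varying $q$ covers the whole frontier.

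**Lemma 1.**

*(i) Under every mechanism, $\widehat\theta=\widehat Z_1+\dots+\widehat Z_n$.*

*(ii) Under every anonymous mechanism, $\widehat Z_1=\dots=\widehat Z_n$.*

*Proof.* By (1), we have $\widehat V=0$ whenever $\mathbb E[V\,\mathcal M(D\mid X)]=0$ for all $D$.

For (i), take $V=\theta-\sum_iZ_i$. For every $j$,

$$
\operatorname{Cov}(V,X_j)=\operatorname{Var}(\theta)-\operatorname{Var}(Z_j)=0 .
$$

Since $(V,X)$ is jointly Gaussian, $V$ is independent of $X$. It has mean zero, so the expectation vanishes.

For (ii), take $V=Z_i-Z_j$. Swapping $Z_i$ and $Z_j$ preserves the law of $(\theta,Z)$, changes the sign of $V$, and leaves $\mathcal M(D\mid X)$ unchanged. The expectation therefore equals its own negative and vanishes. ■

**Every $\mathcal M_q$ is on the frontier.** By Lemma 1(i) and Cauchy–Schwarz, $\widehat\theta^{\,2}\le n\sum_i\widehat Z_i^2$, with equality when the $\widehat Z_i$ are all equal. Taking expectations gives, for every mechanism,

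$$
\sum_{i=1}^n\mathcal I(Z_i\mid\mathcal M)\ \ge\ \frac{\mathcal I(\theta\mid\mathcal M)}{n}. \tag{3}
$$

By Lemma 1(ii), equality holds for every $\mathcal M_q$.

**Every level $A$ is reached.** Since $S=n\theta+\sum_iZ_i$, we have $\operatorname{Var}(S)=n^2+n$, and Lemma 1(i) gives $\widehat S=(n+1)\widehat\theta$. By (2), every mechanism therefore satisfies

$$
0\ \le\ \mathcal I(\theta\mid\mathcal M)=\frac{\operatorname{Var}(\widehat S)}{(n+1)^2}\ \le\ \frac{\operatorname{Var}(S)}{(n+1)^2}=\frac n{n+1}. \tag{4}
$$

The lower bound is attained by $\mathcal M_0$, whose output is constant. The upper bound is attained by $\mathcal M_1$, whose output determines $S$.

For the values in between, let $\mathcal M^{(k)}$ keep a uniformly chosen set of exactly $k$ entries, mask the others, and shuffle. Running $\mathcal M_q$ amounts to drawing $K\sim\operatorname{Bin}(n,q)$ independently of $(\theta,Z)$ and running $\mathcal M^{(K)}$. The output reveals $K$, so on the event $\{K=k\}$ the posterior mean is the one under $\mathcal M^{(k)}$. Hence

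$$
\mathcal I(\theta\mid\mathcal M_q)=\sum_{k=0}^n\binom nk q^k(1-q)^{n-k}\,\mathcal I(\theta\mid\mathcal M^{(k)}). \tag{5}
$$

This is a polynomial in $q$, so by the intermediate value theorem it takes every value $A\in[0,\frac n{n+1}]$ at some $q\in[0,1]$. The corresponding $\mathcal M_q$ has total leakage $A/n$, and by (3) no mechanism with the same $A$ leaks less. This proves Theorem 1. ■

**Comparison with the original proof.** The argument above removes three calculations from Acemoglu et al. [2023]:

- They relate $\widehat S$ to $\widehat\theta$ through joint densities, Bayes' rule, Fubini's theorem, and a Sherman–Morrison inversion of the data's covariance matrix. Here one covariance suffices, and the output need not have a density.
- They apply a weighted Cauchy–Schwarz inequality to $n+1$ posterior means and check its equality case from explicit formulas for $\widehat\theta$ and $\widehat Z_i$ under mask-shuffle. Here the equality case is just $\widehat Z_1=\dots=\widehat Z_n$, which holds by symmetry.
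- The dependence of $\mathcal I(\theta\mid\mathcal M_q)$ on $q$ comes from the closed form in their Proposition 1. Here the intermediate coefficients in (5) are never evaluated.

## 3 Characterization

Lemma 1 also gives the exact distance of any mechanism from the frontier.

**Corollary 1.** *If $\mathcal I(\theta\mid\mathcal M)=A$, then*

$$
\sum_{i=1}^n\mathcal I(Z_i\mid\mathcal M)-PF(A)=\sum_{i=1}^n\mathbb E\Big[\big(\widehat Z_i-\widehat\theta/n\big)^2\Big].
$$

*Hence $\mathcal M$ is on the frontier if and only if $\widehat Z_1=\dots=\widehat Z_n$. In that case, $\mathcal I(Z_i\mid\mathcal M)=A/n^2$ for every user $i$.*

All avoidable leakage thus comes from the platform forming different estimates for different users. In particular, every anonymous mechanism is optimal at its own level of learning. Examples include releasing the median of the records, or their sum plus independent noise.

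Normality served only to make the posterior mean of the state affine in $S$. Our last result assumes this property directly.

**Proposition 1.** *Let $(\theta,X_1,\dots,X_n)$ be square-integrable, with a joint law that is invariant under permutations of the $X_i$, and set $Z_i=X_i-\theta$. Suppose that $\mathbb E[\theta\mid X]=aS+b$ for constants $a\neq0$ and $b$, and let $\kappa=1/a-n$. Then Theorem 1 holds with $\bar A=a^2\operatorname{Var}(S)$ and $PF(A)=\kappa^2A/n$.*

Affine posterior means are characteristic of conjugate priors in exponential families [Diaconis and Ylvisaker, 1979]. For instance, let the prevalence $\theta$ of a disease have a $\operatorname{Beta}(r,s)$ prior, and let the infection indicators $X_i$ be independent $\operatorname{Bernoulli}(\theta)$ variables given $\theta$. Then $\mathbb E[\theta\mid X]=(S+r)/(n+r+s)$, so mask-shuffle attains the frontier $PF(A)=(r+s)^2A/n$.

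## 4 Conclusion

The optimality of mask-shuffle follows from two properties of the platform's estimates. The estimated types must add up to the estimated state, and anonymity divides this total equally among the users. Shuffling therefore puts the mechanism on the frontier, while masking selects a point on it. When users differ in the precision of their data or in the weight they place on privacy, equal division need not be best, and it would be interesting to know which simple mechanisms are optimal then.

## A Proofs

### Proof of Corollary 1

Expanding the square and using Lemma 1(i) gives

$$
\sum_{i=1}^n\big(\widehat Z_i-\widehat\theta/n\big)^2=\sum_{i=1}^n\widehat Z_i^2-\frac{\widehat\theta^{\,2}}n .
$$

Taking expectations and using $PF(A)=A/n$ proves the identity. The gap is zero exactly when $\widehat Z_i=\widehat\theta/n$ for all $i$. By Lemma 1(i), this holds exactly when the $\widehat Z_i$ coincide, and then $\mathbb E[\widehat Z_i^2]=A/n^2$. ■

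### Proof of Proposition 1

The variable $V=\theta-aS-b$ satisfies $\mathbb E[V\mid X]=0$, so (1) gives $\widehat\theta=a\widehat S+b$ under every mechanism. Consequently,

$$
\sum_{i=1}^n\widehat Z_i=\widehat S-n\widehat\theta=\kappa\,\widehat\theta-b/a .
$$

By (2) and Cauchy–Schwarz,

$$
\kappa^2\,\mathcal I(\theta\mid\mathcal M)=\operatorname{Var}\Big(\sum_{i=1}^n\widehat Z_i\Big)\le n\sum_{i=1}^n\mathcal I(Z_i\mid\mathcal M).
$$

The proof of Lemma 1(ii) uses only invariance of the law under swaps, so equality holds for every $\mathcal M_q$.

Next, $\mathcal I(\theta\mid\mathcal M)=a^2\operatorname{Var}(\widehat S)$ lies in $[0,a^2\operatorname{Var}(S)]$, and the endpoints are attained by $\mathcal M_0$ and $\mathcal M_1$. The derivation of (5), applied to $\theta-\mathbb E[\theta]$, does not use normality. Every value in this interval is therefore attained by some $\mathcal M_q$. ■
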